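# What shape restrictions on the effect curve are worth in stepped wedge trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Allowing the treatment effect in a stepped wedge trial to vary with exposure time costs precision, and shape restrictions have been proposed to recover it. We determine exactly how much several such restrictions save when power against no effect must be guaranteed over all curves of the assumed shape. We consider the standard balanced design with Gaussian outcomes and known covariance, the time-averaged and long-term treatment effects, and all tests. Under exchangeable or exponentially decaying correlation, monotonicity saves nothing. The Wald test from the unrestricted model is the unique maximin test, and no estimator improves on the unrestricted one at some monotone curve without doing worse elsewhere in the monotone model. Under exchangeable correlation, this extends to a dichotomy of every order for positive effects: a nonnegative $m$th difference saves nothing, whereas a nonpositive $m$th difference saves exactly as much as a zero one. For increasing concave curves, a straight-line fit is therefore the natural candidate, and we show that it is maximin and give its sample size in closed form. With $Q$ sequences and a fixed positive exchangeable correlation, detecting a long-term effect takes asymptotically $Q^2/12$ times the conventional number of clusters under monotonicity, but $17/2$ times if concavity is added.

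## 1 Introduction

In a stepped wedge trial, clusters move from control to treatment at randomly assigned times. The conventional immediate treatment (IT) analysis takes the effect to be constant from crossover onward [1]. Kenny et al. [2] showed that if the effect depends on exposure time, the IT estimator can have the wrong sign in expectation. Their exposure time indicator (ETI) model has one parameter per exposure time. It gives unbiased estimates of the time-averaged treatment effect (TATE) and the long-term treatment effect (LTE), but with a much larger variance.

To reduce this variance, they proposed restricting the effect curve. Their restricted ETI (RETI) model assumes that the curve is eventually flat, their spline model assumes smoothness, and their monotone effect curve (MEC) model assumes monotonicity. They also asked what a restricted time trend could achieve. The MEC model lowered the mean squared error (MSE) for the LTE in simulations, although the results were sensitive to its prior. The contribution of monotonicity itself was left undetermined.

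Hughes et al. [3] developed power calculations for the ETI model. Kenny et al. [4] found in simulations that splines and linear time trends add little power for the TATE. Halkiewicz and Alexeev [5] quantified how much variation in the curve an IT analysis tolerates, and studied wait-list designs that make the ETI analysis cheaper. These works evaluate particular procedures, so they do not exclude a better use of the shape of the curve.

Maximin contrasts for ordered alternatives go back to Abelson and Tukey [6], and using an ordering can substantially reduce sample sizes in other experiments [7]. The reduction of a convex Gaussian problem to its hardest one-dimensional subproblem is also established [8, 9]. We use that reduction. Our contribution is to find the hardest subproblem for the stepped wedge, for any number of sequences.

Section 2 shows that monotonicity gives no gain in guaranteed power for the TATE or LTE in the standard design, under the usual correlation models. Section 3 treats higher-order restrictions under exchangeable correlation, derives sample size formulas, and examines other designs and estimands. Section 4 gives numerical values, and Section 5 discusses the consequences. Proofs are in the Appendix.

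## 2 Behavior of optimal procedures under a monotone effect curve

### 2.1 Model and estimands of interest

A standard design has $Q\ge2$ sequences $q=0,\dots,Q-1$, observed in periods $j=0,\dots,Q$. All sequences have the same number of clusters, and all cluster-periods have the same size. Write $\delta=(\delta_1,\dots,\delta_Q)'$ for the effect curve, with $\delta_s=0$ for $s\le0$. The vectors of sequence-period means are independent, with

$$\bar Y_q\sim N(\beta+X_q\delta,\ \Sigma),\qquad (X_q\delta)_j=\delta_{j-q}. \tag{1}$$

The time trend $\beta\in\mathbb R^{Q+1}$ is unrestricted. The covariance is known and positive definite, with

$$\Sigma_{jl}=\sigma^2\,1\{j=l\}+\tau^2\rho^{|j-l|},\qquad \sigma^2,\tau^2\ge0,\quad 0\le\rho\le1. \tag{2}$$

With nonnegative variance components, the exchangeable, nested exchangeable, block exchangeable, exponential decay and proportional decay models [10] all give means of this form. In these Gaussian models the means are sufficient for $(\beta,\delta)$. We allow randomized procedures, so our bounds also cover procedures that use individual data.

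We call the case $\rho=1$ *exchangeable*. In that case $\phi=\tau^2/(\tau^2+\sigma^2)$ is the parameter of [2].

An estimand is $\Psi=u'\delta$, where $u$ has nonnegative entries summing to one. The TATE has $u_s=1/Q$ for all $s$, and the LTE is $\delta_Q$.

Put $P=\Sigma^{-1}$ and $\bar X=Q^{-1}\sum_qX_q$. The information matrix and the ETI estimator are

$$M=\sum_q(X_q-\bar X)'P(X_q-\bar X),\qquad \hat\delta=M^{-1}\sum_q(X_q-\bar X)'P\bar Y_q\sim N(\delta,M^{-1}).$$

The matrix $M$ is positive definite because $X_0\delta=X_1\delta$ forces $\delta=0$.

Suppose an analysis model confines $\delta$ to the column space of a full-rank matrix $B$. Define its *least favorable curve* by

$$f=B(B'MB)^{-1}B'u. \tag{3}$$

The generalized least squares estimator of $\Psi$ in this model is $(Mf)'\hat\delta$, and its variance is $u'f$. Moreover, $(Mf)'\delta=u'\delta$ for every $\delta$ in the model. We write $V_{\rm IT}$ and $V_{\rm ETI}$ for the variances in the constant and unrestricted models.

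### 2.2 Guaranteed power

A shape restriction is a cone $\mathcal C$ of curves, described for a positive effect. The true effect may have either sign. A test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ whenever $\delta=0$. Its *guaranteed power* at effect size $\theta>0$ is its infimum power over all $\beta$ and all

$$\delta\in\pm\{x\in\mathcal C:\ u'x\ge\theta\}.$$

A *maximin* test maximizes guaranteed power among all level $\alpha$ tests. Uniqueness always means uniqueness up to null sets.

Let $G(x)=\Phi(x-z_{1-\alpha/2})+\Phi(-x-z_{1-\alpha/2})$ be the power function of a two-sided normal test. We say that $\mathcal C$ has *effective variance* $v(\mathcal C)$ if the maximin power is $G(\theta/\sqrt{v(\mathcal C)})$ for all $\alpha$ and $\theta$.

Since $\Sigma$ is inversely proportional to the number of clusters, a ratio of effective variances is a ratio of required numbers of clusters, before rounding. With no restriction, the effective variance is $V_{\rm ETI}$ (Lemma 1).

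### 2.3 Monotone curves

For $1\le s^*\le Q$, let

$$\mathcal M_{s^*}=\{\delta:\ 0\le\delta_1\le\dots\le\delta_{s^*}=\dots=\delta_Q\},\qquad \mathcal M=\mathcal M_Q.$$

The set $\pm\mathcal M$ is the parameter space of the MEC model. Within it, $\delta=0$ is equivalent to a zero TATE and to a zero LTE.

**Theorem 1.** *Consider a standard design satisfying (1) and (2), and suppose that $u_1\le\dots\le u_Q$. This includes the TATE, the TATE after any washout period, and the LTE. Let $\hat\Psi$ be the RETI estimator, which assumes only that $\delta_{s^*}=\dots=\delta_Q$, and let $V$ be its variance. For $s^*=Q$ this is the ETI estimator.*

*(a) We have $v(\mathcal M_{s^*})=V$, and the two-sided Wald test based on $\hat\Psi$ is the unique maximin test.*

*(b) Any estimator with MSE at most $V$ for all $\beta$ and all $\delta\in\pm\mathcal M_{s^*}$ equals $\hat\Psi$ almost surely.*

*(c) Let $U$ be an upper confidence limit for $\Psi$ with coverage at least $1-\alpha$ for all $\beta$ and all $\delta\in\mathcal M_{s^*}$. At every such $(\beta,\delta)$ and for every $t>0$,*

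$$\Pr(U\ge\Psi+t)\ \ge\ \Pr\big(\hat\Psi+z_{1-\alpha}\sqrt V\ge\Psi+t\big).$$

*Proof.* See Appendices A.1 and A.2. ∎

Thus a trial that assumes monotonicity needs as many clusters as a trial that assumes nothing about the curve. The reason is that the curve that is hardest to detect among all curves with a given TATE or LTE is itself monotone.

Part (b) applies to Bayesian estimators under any prior. If the MEC estimator has lower MSE than the ETI estimator somewhere in the monotone model, it has higher MSE somewhere else in that model. Part (c) is a pointwise statement. Even when the true effect is immediate, monotonicity cannot improve the upper confidence limit for a positive effect.

## 3 Other restrictions on the effect curve

In Sections 3.1 and 3.2, the design is standard, the covariance is exchangeable, and $\Psi$ is the TATE or the LTE.

### 3.1 Restrictions of higher order

Let $\Delta\delta_s=\delta_{s+1}-\delta_s$. Inequalities for $\Delta^m\delta$ refer to $1\le s\le Q-m$, so they do not involve the jump at crossover.

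**Theorem 2.** *Consider the TATE or LTE in a standard design with exchangeable covariance.*

*(a) Let $\mathcal C$ be a cone containing every curve that satisfies $\Delta^k\delta\ge0$ for all $0\le k\le Q-1$. Then $v(\mathcal C)=V_{\rm ETI}$, and the ETI Wald test is the unique maximin test.*

*(b) Let $\mathcal C=\{\delta:\Delta^m\delta\le0\}$, where $1\le m\le Q-1$. The unique maximin test is the Wald test from the model in which $\delta_s$ is a polynomial of degree at most $m-1$ on $1\le s\le Q$. The effective variance is the variance of that model's estimator.*

*Proof.* See Appendix A.3. ∎

So $\Delta^m\delta\ge0$ is worth no more than having no restriction, while $\Delta^m\delta\le0$ is worth as much as the parametric assumption $\Delta^m\delta=0$. For example, the IT test is maximin for effects that start at their peak and then wane. For concave curves, the straight-line test is maximin even though its model is generally false.

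The proof of (b) shows that the polynomial estimator has nonnegative bias on $\mathcal C$. For $m=1$ and the TATE, this bias inequality also follows from Proposition 3(ii) of [5].

### 3.2 Sample sizes for learning curves

An effect that builds up with diminishing increments belongs to

$$\mathcal L=\{\delta:\ \delta_1\ge\delta_2-\delta_1\ge\dots\ge\delta_Q-\delta_{Q-1}\ge0\}.$$

To state the result, put $\xi=\phi Q/(1+\phi Q)$ and

$$\Lambda=(33-26\xi+\xi^2)Q^2+60(1-\xi)Q-4(1+\xi)(3+\xi),$$

$$\eta=\begin{cases}Q+\xi&\text{for the TATE},\\ (3-\xi)Q-2(1-\xi)&\text{for the LTE}.\end{cases}$$

The usual IT variance is $V_{\rm IT}=12\sigma^2/\{(Q^2-1)(2-\xi)\}$.

**Theorem 3.** *Consider a standard design with exchangeable covariance.*

*(a) For the TATE, and for the LTE when $\phi Q\ge3/4$, the unique maximin test over $\mathcal L$ is the Wald test from the model $\delta_s=x_0+x_1(s-1)$. Moreover,*

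$$\frac{v(\mathcal L)}{V_{\rm IT}}=1+\frac{15\eta^2}{\Lambda}.$$

*(b) For the LTE when $\phi Q<3/4$, it is the Wald test from the model $\delta_s=x_1s$. Moreover,*

$$\frac{v(\mathcal L)}{V_{\rm IT}}=\frac{15(2-\xi)Q^2}{(Q+2)\{(6-4\xi)Q+3-7\xi\}}.$$

*(c) In the cases covered by (a), suppose that $\beta_j$ is known to be linear in $j$, and that $\delta\in\pm\mathcal L$ is known to have the form $x_0+x_1(s-1)$. Even then, no level $\alpha$ test has guaranteed power above $G(\theta/\sqrt{V_0})$, where*

$$\frac{V_0}{V_{\rm IT}}=1+\frac{15\eta^2}{\Lambda+(2-\xi)(Q+2)(Q+3)}.$$

*Proof.* See Appendix A.4. ∎

Part (c) bounds every method of smoothing the effect curve, the time trend, or both, provided that its power guarantee covers these straight lines.

**Corollary 1.** *In the setting of Theorem 3, fix $0<\phi<1$. As $Q\to\infty$, the sample size ratios behave as follows.*

| Ratio | TATE | LTE |
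|---|---|---|
| $v(\mathcal M)/V_{\rm IT}$ | $\frac1{12}\log Q+O(1)$ | $\frac1{12}Q^2+O(Q)$ |
| $v(\mathcal L)/V_{\rm IT}$ | $23/8+o(1)$ | $17/2+o(1)$ |
| $V_0/V_{\rm IT}$ | $8/3+o(1)$ | $23/3+o(1)$ |

*Proof.* See Appendix A.5. ∎

### 3.3 Implications for study design

Under exchangeable correlation, Theorem 1 extends to many unequal allocations. Suppose sequence $q$ has $n_q$ clusters, so that its mean has covariance $\Sigma/n_q$. Write $N_t=n_0+\dots+n_t$.

**Proposition 1.** *Let $\Sigma$ be exchangeable. Suppose that $n_0>0$, that at least two sequences are used, and that $N_t^2\ge N_{t-1}N_{t+1}$ for $1\le t\le Q-2$. Then all conclusions of Theorem 1 hold for nondecreasing $u$. The last condition is satisfied whenever $n_0\ge\dots\ge n_{Q-1}$.*

*Proof.* See Appendix A.6. ∎

The next two examples show that some condition on the estimand and some condition on the design are both needed. In each example, monotonicity reduces the sample size by an unbounded factor.

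**An early effect.** Take a standard design with $\Sigma=I$, and let $\Psi=\delta_1$. By (6) in the Appendix, $V_{\rm ETI}\ge1/M_{11}=1/(Q-1)$. The IT estimator has variance $6/(Q^2-1)$. Its weights are nonnegative under independence [2], so its mean is at least $\delta_1$ on $\mathcal M$. Monotonicity therefore saves a factor of at least $(Q+1)/6$.

**A rollout with a gap.** Let $Q=k^2$ with $k\ge2$. Use only sequences $0$ and $k$, each with covariance $I/2$. The differences $Z_j=\bar Y_{0j}-\bar Y_{kj}$ are independent $N(\delta_j-\delta_{j-k},1)$ variables. The ETI estimator of the LTE is $Z_k+Z_{2k}+\dots+Z_Q$, which has variance $k$.

In contrast, $Z_Q+k^{-1}\sum_{j=1}^{Q-1}Z_j$ has variance below $2$. On $\mathcal M$ its mean is

$$\delta_Q-\delta_{Q-k}+k^{-1}(\delta_{Q-k}+\dots+\delta_{Q-1})\ \ge\ \delta_Q.$$

Monotonicity therefore saves a factor greater than $\sqrt Q/2$.

## 4 Numerical illustration

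The simulation design of [2] has $Q=6$ and $\phi=5/9$. Table 1 evaluates (3) and Theorem 3 for this design.

**Table 1.** Required number of clusters relative to a conventional IT calculation. The last row is the lower bound of Theorem 3(c).

| Assumption | TATE | LTE |
|---|---|---|
| None | 2.33 | 9.18 |
| Monotone curve | 2.33 | 9.18 |
| Monotone convex curve | 2.33 | 9.18 |
| Learning curve ($\mathcal L$) | 2.26 | 5.59 |
| Straight-line curve | 2.26 | 5.59 |
| Straight-line curve and time trend | 2.08 | 4.95 |

For the TATE, even knowing that both the curve and the trend are linear saves at most 11% of the clusters. For the LTE, concavity saves 39%.

The least favorable curve for the TATE, scaled to have mean one, is

$$(0.52,\ 0.66,\ 0.83,\ 1.04,\ 1.29,\ 1.66).$$

This is a steadily growing effect, which would be hard to exclude when planning a trial of an intervention that accumulates over time.

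## 5 Discussion

### 5.1 Which model to choose

In the setting of Theorem 1, an investigator who can justify only monotonicity should use the ETI sample size and test. Under exchangeable correlation, an investigator who can justify diminishing increments may plan and test with the straight-line model in Theorem 3, without believing that the curve is straight. Theorem 3(c) also helps explain the small gains for the TATE reported in [4]. For designs like that of Table 1, little gain is available to any method.

### 5.2 Assumptions and limitations

Our lower bounds remain valid when the variance components are unknown, since a procedure that knows them may ignore them. Exact attainment uses known $\Sigma$. We have not treated nonlinear links, unequal cluster sizes or random treatment effects.

Guaranteed power is a worst-case criterion. A test that uses monotonicity can have higher power at particular curves, but by Theorem 1 it then has lower guaranteed power.

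Theorems 2(b) and 3 concern tests of $\delta=0$. The polynomial estimators can overstate the size of the effect, so their Wald intervals are not generally valid for $\Psi$ on these cones.

### 5.3 Future research directions

We do not know whether Theorem 1 holds for mixtures of several decay rates. The maximin test for concave curves under decaying correlation is also open. Finally, the second example in Section 3.3 raises the question of which rollout is best when monotonicity is assumed from the outset.

## 6 Conclusions

In standard Gaussian stepped wedge trials with covariance (2), monotonicity does not reduce the sample size needed to guarantee power for the TATE or LTE. Under exchangeable correlation, convexity does not reduce it either, while concavity reduces it exactly as much as linearity does.

## Appendix A: Proofs

### A.1 Reduction to one curve

The first lemma is a standard least favorable distribution argument; compare [8, 9].

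**Lemma 1.** *Let $f\in\mathcal C$, $w=Mf$ and $V=u'f>0$. Suppose that $w'\delta\ge u'\delta$ on $\mathcal C$, with equality at $f$. Then $v(\mathcal C)=V$, and the two-sided Wald test based on $S=w'\hat\delta$ is the unique maximin test.*

*Proof.* The statistic $S$ is normal with mean $w'\delta$ and variance $f'Mf=w'f=V$. Its Wald test therefore has level $\alpha$ and guaranteed power at least $G(\theta/\sqrt V)$.

Let $\mathbb P_t$ be the law of the data at $(\beta,\delta)=(t/V)(-\bar Xf,f)$, where $\Psi=t$. Since $S=\sum_qf'(X_q-\bar X)'P\bar Y_q$,

$$\frac{d\mathbb P_t}{d\mathbb P_0}=\exp\Big(\frac{tS}{V}-\frac{t^2}{2V}\Big). \tag{4}$$

The guaranteed power of any test is at most its power against $(\mathbb P_\theta+\mathbb P_{-\theta})/2$. The likelihood ratio of this mixture to $\mathbb P_0$ is proportional to $\cosh(\theta S/V)$. By the Neyman–Pearson lemma, the Wald test is the unique most powerful test against it. Its power there is $G(\theta/\sqrt V)$. ∎

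We next deduce Theorem 1 from the claim, proved in A.2, that the least favorable curve $f$ of the RETI model lies in $\mathcal M_{s^*}$. Part (a) then follows from Lemma 1, with $S=\hat\Psi$.

For (b), the entire family $\{\mathbb P_t:t\in\mathbb R\}$ lies in the monotone model. By (4), $S\sim N(t,V)$ is sufficient in this family. It is admissible for $t$ under squared error [11, Chapter 5], and sufficiency extends this admissibility to all estimators. Suppose another estimator has MSE at most $V$ for every $t$ and differs from $S$ with positive probability. By strict convexity, its average with $S$ has MSE below $V$ for every $t$, which is a contradiction.

For (c), add $(t/V)(-\bar Xf,f)$ to the true parameter. The new curve is in $\mathcal M_{s^*}$ and has estimand $\Psi+t$. Hence $\{U<\Psi+t\}$ is a level $\alpha$ rejection region for the new parameter against the true one. The likelihood ratio of the true parameter to the new one decreases in $S$. The most powerful region is therefore $\{S+z_{1-\alpha}\sqrt V<\Psi+t\}$. Taking complements gives (c).

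### A.2 The least favorable curve is monotone

The curve (3) is continuous in $\Sigma$, and $\mathcal M_{s^*}$ is closed. By continuity and scaling, we may assume that $\sigma^2=1$, $\tau^2>0$ and $0<\rho<1$.

**Step 1: the precision matrix.** The facts about tridiagonal inverses in this step are classical [12], and we include their verification.

Let $L$ be the inverse of $(\tau^2\rho^{|j-l|})_{j,l}$, and put $\kappa=\rho/\{\tau^2(1-\rho^2)\}$. Then

$$(Lx)_j=\kappa\sum_{l:\,|l-j|=1}(x_j-x_l)+\ell_jx_j,$$

$$\ell_j=\kappa\big[\rho+\rho^{-1}-2+(1-\rho)1\{j\in\{0,Q\}\}\big]>0.$$

With $K=(I+L)^{-1}$, we have $P=I-K=KL$.

Put $\lambda=\rho+\rho^{-1}+\kappa^{-1}>2$. The matrix $(I+L)/\kappa$ is tridiagonal. Its off-diagonal entries are $-1$, its interior diagonal entries are $\lambda$, and its two end diagonal entries are $\lambda-\rho$. Define

$$g_{-1}=\rho,\qquad g_0=1,\qquad g_{j+1}=\lambda g_j-g_{j-1}.$$

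This sequence is positive and increasing. Direct multiplication gives

$$K_{jl}=c\,g_{\min(j,l)}\,g_{Q-\max(j,l)},\qquad c^{-1}=\kappa(g_{Q+1}-\rho g_Q)>0.$$

Let $d=P\mathbf 1$ and $c_0=(\rho+\rho^{-1}-2)/(\lambda-2)\in(0,1)$. With $e_j$ denoting unit vectors,

$$L\mathbf 1=c_0(I+L)\mathbf 1+\kappa(1-\rho)(1-c_0)(e_0+e_Q).$$

Multiplying by $K$ gives $d_j=c_0+c_1(g_j+g_{Q-j})$ for some $c_1>0$. Thus $d_j=d_{Q-j}>0$, and $g_j/d_j$ increases in $j$.

Call a vector *sign-ordered* if no positive entry precedes a negative entry. We claim that $K$ preserves this property. Suppose $x=Ky$ has $x_i>0>x_j$ with $i<j$. Choose $i'$ to maximize $x$ on the maximal run of positive entries containing $i$. Choose $j'$ to minimize $x$ on the maximal run of negative entries containing $j$. Then $i'<j'$, and $y=x+Lx$ satisfies $y_{i'}>0>y_{j'}$. So $y$ is not sign-ordered, which proves the claim.

**Step 2: a property of step curves.** Fix $1\le k\le Q$, and let $\delta^k_s=1\{s\ge k\}$. Define

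$$D(s)=\sum_{j=s}^Qd_j,\qquad m_k(s)=\frac{(M\delta^k)_s}{D(s)}\quad(s\ge1),\qquad m_k(0)=0.$$

Steps 3 and 4 will prove that

$$m_k(s)\le m_k(s-1)\qquad\text{for all } s\in\{1,\dots,Q\}\text{ with }s\ne k. \tag{5}$$

Put $p=\bar X\delta^k$, so that $p_j=(j-k+1)_+/Q$. Since $M=\sum_qX_q'P(X_q-\bar X)$, we have $(M\delta^k)_s=A(s)-F(s)$, where

$$A(s)=\sum_{q=0}^{Q-s}\ \sum_{l=q+k}^{Q}P_{q+s,\,l},\qquad F(s)=\sum_{j=s}^Q(Pp)_j.$$

**Step 3: $F/D$ is nonnegative and nondecreasing.** For $t\ge0$, consider $L(p-t\mathbf 1)$.

- Its entries are nonpositive for $j<k$.
- They equal $\ell_j(p_j-t)$ for $k\le j<Q$.
- Its last entry exceeds $\ell_Q(p_Q-t)$.

Since $p$ is nondecreasing, this vector is sign-ordered. By Step 1, so is $Pp-td=KL(p-t\mathbf 1)$.

Now $F(0)=d'p\ge0$. Suppose $s<Q$ and $t=F(s)/D(s)\ge0$. The entries of $Pp-td$ with $j\ge s$ sum to zero, so the entry at $j=s$ cannot be positive. Removing it gives $F(s+1)\ge tD(s+1)$. Induction on $s$ completes this step.

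**Step 4: the ratio $A/D$.** For $1\le s<k$,

$$A(s)=-c\sum_{q=0}^{Q-k}\ \sum_{l=q+k}^Qg_{q+s}\,g_{Q-l}.$$

Since $g$ increases and $D$ decreases, $A/D$ is negative and decreasing on this range.

For $s\ge k$, write each inner sum in $A(s)$ as the full row sum minus the omitted entries. With $\Gamma_n=g_0+\dots+g_n$, this gives

$$A(s)=D(s)+c\,H(Q-s),\qquad H(i)=\sum_{n=0}^ig_n\,\Gamma_{i-n+k-1}.$$

Setting $H(-1)=0$, we have

$$H(i)-H(i-1)=\Gamma_{k-1}g_i+W_i,\qquad W_i=\sum_{n=1}^ig_{i-n}\,g_{n+k-1}.$$

Here $W_0=0$ and $W_1>0$. For $i\ge1$, the recurrence for $g$ gives

$$W_{i+1}-\lambda W_i+W_{i-1}=g_{i+k}-\rho\,g_{i+k-1}>0.$$

It follows that $W_{i+1}g_i-W_ig_{i+1}$ is positive at $i=0$ and increases in $i$. Therefore $W_i/g_i$ increases, and so does

$$\frac{H(i)-H(i-1)}{d_i}=\Big(\Gamma_{k-1}+\frac{W_i}{g_i}\Big)\frac{g_i}{d_i}.$$

By symmetry of $d$, we have $D(Q-i)=d_0+\dots+d_i$. Thus $H(i)/D(Q-i)$ is a running weighted average of an increasing sequence, and it increases in $i$. Hence $A/D$ decreases on $k\le s\le Q$. Together with Step 3, this proves (5).

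**Step 5: inversion.** Let the columns of $B$ be the indicators of $\{1\},\dots,\{s^*-1\}$ and $\{s^*,\dots,Q\}$. Put

$$M_*=B'MB,\qquad D_*=B'\operatorname{diag}\{D(1),\dots,D(Q)\}B.$$

Let $\nabla$ be the invertible map $(\nabla x)_s=x_s-x_{s-1}$ on $\mathbb R^{s^*}$, with $x_0=0$. Define

$$Z=\nabla D_*^{-1}M_*\nabla^{-1}.$$

Column $k$ of $D_*^{-1}M_*\nabla^{-1}$ has entries $m_k(s)$ for $s<s^*$. Its last entry is a weighted average of $m_k(s^*),\dots,m_k(Q)$. By (5), all off-diagonal entries of $Z$ are therefore nonpositive.

The matrix $Z$ is similar to the positive definite matrix $D_*^{-1/2}M_*D_*^{-1/2}$, so its eigenvalues are positive. For large $t$, the matrix $I-Z/t$ has nonnegative entries and spectral radius below one. Hence

$$Z^{-1}=t^{-1}\sum_{n\ge0}(I-Z/t)^n$$

has nonnegative entries.

Finally, $u_s/D(s)$ is nonnegative and nondecreasing, so $\nabla D_*^{-1}B'u\ge0$. Writing $f=Bx$ in (3), we obtain

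$$\nabla x=Z^{-1}\nabla D_*^{-1}B'u\ge0.$$

Thus $f\in\mathcal M_{s^*}$, and Theorem 1 follows. ∎

### A.3 Proof of Theorem 2

Take $\sigma^2=1$. Then $P=I-\gamma\mathbf 1\mathbf 1'$, where $\gamma=\xi/Q\in[0,1/(Q+1))$. Put

$$a=\gamma+1/Q,\qquad r_s=Q+1-s,\qquad C_j=\delta_1+\dots+\delta_j.$$

Since $(\bar X\delta)_j=C_j/Q$ and $\mathbf 1'X_q\delta=C_{Q-q}$, expanding the definition of $M$ gives

$$\delta'M\delta=\sum_{s=1}^Qr_s\delta_s^2-a\sum_{j=1}^QC_j^2+\frac\gamma Q\Big(\sum_{j=1}^QC_j\Big)^2. \tag{6}$$

Equivalently, $M=\operatorname{diag}(r)(I-T)$, where

$$(T\delta)_s=a\,y_s-\gamma\,y_1,\qquad y_s=\frac1{r_s}\sum_{j=s}^QC_j. \tag{7}$$

The operator $T$ is self-adjoint for the inner product $\langle x,z\rangle=\sum_sr_sx_sz_s$. It is positive semidefinite by (6) and the Cauchy–Schwarz inequality. Since $M$ is positive definite, the eigenvalues of $T$ lie in $[0,1)$.

Let $\mathcal A$ be the cone of curves with $\Delta^k\delta\ge0$ for all $0\le k\le Q-1$, and put $\nu_s=u_s/r_s$. For the LTE, $\nu=e_Q\in\mathcal A$. For the TATE, $\nu\in\mathcal A$ because

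$$\Delta^k\nu_s=\frac{k!}{Q\,r_s(r_s-1)\cdots(r_s-k)}.$$

**Part (a).** Suppose $\delta\in\mathcal A$. Then $C\in\mathcal A$, since $C\ge0$ and $\Delta C_j=\delta_{j+1}$. From (7), $C_s=y_s-(Q-s)\Delta y_s$. Taking $k$ differences gives

$$r_s\,\Delta^ky_s=\Delta^kC_s+(Q-s-k)\,\Delta^ky_{s+1},\qquad 1\le s\le Q-k,$$

where the last term is absent at $s=Q-k$. Backward induction on $s$ shows that $y\in\mathcal A$.

The differences of $T\delta$ of every positive order are therefore nonnegative. Also $(T\delta)_1=y_1/Q\ge0$, so $T\delta\in\mathcal A$. It follows that

$$f=M^{-1}u=\sum_{n\ge0}T^n\nu\in\mathcal A.$$

Lemma 1 applies with $w=u$, which proves (a).

**Part (b).** Let $\Pi_m$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle$, onto polynomials of degree below $m$. We need a classical extension of Chebyshev's sum inequality.

**Lemma 2.** *If $\Delta^mx\ge0$ and $\Delta^mz\ge0$, where $0\le m\le Q-1$, then $\langle x-\Pi_mx,z\rangle\ge0$.*

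*Proof.* The case $m=0$ is immediate. For $m\ge1$, let $x[S]$ be the divided difference of $x$ on $S=\{s_0<\dots<s_m\}\subset\{1,\dots,Q\}$. It is nonnegative when the points of $S$ are consecutive. If $t\notin S$ lies between $s_0$ and $s_m$, then

$$(s_m-s_0)\,x[S]=(t-s_0)\,x[(S\cup\{t\})\setminus\{s_m\}]+(s_m-t)\,x[(S\cup\{t\})\setminus\{s_0\}].$$

Induction on $s_m-s_0$ gives $x[S]\ge0$ for every $S$. The same holds for $z$.

Form the matrix of inner products between $(1,s,\dots,s^{m-1},x)$ and $(1,s,\dots,s^{m-1},z)$. Its determinant is a positive Gram determinant times $\langle x-\Pi_mx,z\rangle$. By the Cauchy–Binet formula, the determinant also equals

$$\sum_S\Big(\prod_{s\in S}r_s\Big)\Big(\prod_{i<j}(s_j-s_i)^2\Big)\,x[S]\,z[S]\ \ge\ 0.\qquad∎$$

Let $h_0,\dots,h_{Q-1}$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle$, with positive leading coefficients. Lemma 2 at order $k$ gives $\langle h_k,\nu\rangle\ge0$.

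By (7), for $k\le Q-2$ the operator $T$ maps a monic polynomial of degree $k$ to a polynomial of degree $k+1$ with leading coefficient $a/\{(k+1)(k+2)\}$. Since $T$ is self-adjoint, its matrix in the basis $(h_k)$ is tridiagonal, with positive entries next to the diagonal. Its diagonal entries are nonnegative because $T$ is positive semidefinite.

The least favorable curve of the polynomial model is the polynomial $f$ of degree below $m$ satisfying $\Pi_m(I-T)f=\Pi_m\nu$. Thus

$$f=\sum_{n\ge0}(\Pi_mT\Pi_m)^n\,\Pi_m\nu,$$

so $f$ has nonnegative coordinates in the basis $(h_k)$. Its residual is

$$\varepsilon=\nu-(I-T)f=(\nu-\Pi_m\nu)+\langle f,h_{m-1}\rangle\langle Th_{m-1},h_m\rangle\,h_m.$$

Consequently $\Pi_m\varepsilon=0$ and $\Delta^m\varepsilon\ge0$. If $\Delta^m\delta\le0$, Lemma 2 gives

$$(Mf)'\delta-u'\delta=\langle\varepsilon,-\delta\rangle\ge0.$$

Equality holds at $\delta=f$, which belongs to $\mathcal C$. Lemma 1 now proves (b). ∎

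### A.4 Proof of Theorem 3

We apply (6) to the curves $1$ and $s-1$, whose partial sums are $j$ and $j(j-1)/2$. The formulas for sums of powers show that the information matrix for $(x_0,x_1)$ is $(Q^2-1)/360$ times the symmetric matrix with entries

$$b_{00}=30(2-\xi),\qquad b_{01}=15\{(1-\xi)Q-2\},\qquad b_{11}=12(Q^2+1)-2\xi(4Q^2-1).$$

The estimand is $x_0+\mu x_1$, where $\mu=(Q-1)/2$ for the TATE and $\mu=Q-1$ for the LTE. Expansion gives

$$b_{00}b_{11}-b_{01}^2=15\Lambda,\qquad \mu b_{00}-b_{01}=15\eta>0.$$

The variance of the straight-line estimator, divided by $V_{\rm IT}$, is therefore

$$1+\frac{(\mu b_{00}-b_{01})^2}{b_{00}b_{11}-b_{01}^2}=1+\frac{15\eta^2}{\Lambda}. \tag{8}$$

**Part (a).** Up to a positive factor, the least favorable line has coefficients

$$x_0=b_{11}-\mu b_{01},\qquad x_1=\mu b_{00}-b_{01}>0.$$

It lies in $\mathcal L$ exactly when $x_0\ge x_1$. We compute

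$$x_0-x_1=\begin{cases}\tfrac12(Q+2)\{(9-\xi)(Q-2)+15(1-\xi)\}&\text{for the TATE},\\ (7\xi-3)(Q^2-4)&\text{for the LTE}.\end{cases} \tag{9}$$

The first expression is positive. The second is nonnegative when $\xi\ge3/7$, which is equivalent to $\phi Q\ge3/4$.

Every curve in $\mathcal L$ is concave, so the inequality required by Lemma 1 was proved in A.3 with $m=2$. If $Q=2$, it holds with equality because the straight-line model is saturated. This proves (a).

**Part (b).** Let $\iota$ be the curve $\iota_s=s$. Take $f=Q\iota/(\iota'M\iota)\in\mathcal L$ and $w=Mf$. The cone $\mathcal L$ is generated by the curves $\min(s,k)$ for $1\le k\le Q$. To apply Lemma 1, it therefore suffices to show that

$$R(k)=\sum_sw_s\min(s,k)-k\ \ge\ 0\qquad(0\le k\le Q).$$

We have $R(0)=R(Q)=0$. The information entries above give

$$\iota'M\iota-Q\,\mathbf 1'M\iota=\frac{(Q^2-1)(7\xi-3)(Q^2-4)}{360}\le0,$$

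so $R(1)\ge0$. In addition, $R(k+1)-2R(k)+R(k-1)=-w_k$ for $1\le k\le Q-1$.

The sign of $w_s$ is that of $s-(T\iota)_s$. By (7), this is a concave quadratic in $s$, and its value at $s=Q$ is

$$\frac{Q-1}2-\frac{\gamma(Q^2-1)}3>0.$$

Hence there is a $k_0\in\{1,\dots,Q\}$ such that $w_k<0$ for $k<k_0$ and $w_k\ge0$ for $k\ge k_0$.

On $\{0,\dots,k_0\}$, the function $R$ is convex and $R(1)\ge R(0)=0$, so $R\ge0$. On $\{k_0,\dots,Q\}$, it is concave with nonnegative end values, so again $R\ge0$.

Lemma 1 gives $v(\mathcal L)=Q^2/(\iota'M\iota)$. The stated formula follows from

$$b_{00}+2b_{01}+b_{11}=2(Q+2)\{(6-4\xi)Q+3-7\xi\}.$$

**Part (c).** Let $J$ be the Euclidean projection onto linear functions of $j\in\{0,\dots,Q\}$. Pair each straight-line curve $\delta$ with the linear trend $\beta=-J\bar X\delta$. The vector $(I-J)\bar X\delta$ is orthogonal to $\mathbf 1$, so $P$ acts on it as the identity. Thus

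$$\sum_q(\beta+X_q\delta)'P(\beta+X_q\delta)=\delta'M\delta+Q\,\|(I-J)\bar X\delta\|^2. \tag{10}$$

Here $(\bar X\delta)_j=\{x_0j+x_1j(j-1)/2\}/Q$. The residual sum of squares from regressing $j^2$ on $(1,j)$ is $Q(Q^2-1)(Q+2)(Q+3)/180$.

The extra term in (10) therefore increases $b_{11}$ by $(Q+2)(Q+3)/2$ and leaves $b_{00}$ and $b_{01}$ unchanged. This turns (8) into $V_0/V_{\rm IT}$. It also increases $x_0-x_1$ in (9), so the new least favorable line still belongs to $\mathcal L$.

Scale this line and its paired trend so that $\Psi=t$. Then (10) equals $t^2/V_0$, so we have a Gaussian shift family with information $1/V_0$ inside the assumed model. The mixture argument in Lemma 1 bounds guaranteed power by $G(\theta/\sqrt{V_0})$. ∎

### A.5 Proof of Corollary 1

For fixed $\phi>0$, we have $\xi=1-O(1/Q)$. The last two rows of the table follow from Theorem 3.

For the first row, Theorem 1 gives $v(\mathcal M)=V_{\rm ETI}=\langle\nu,(I-T)^{-1}\nu\rangle$. By (6) and $\gamma<1/(Q+1)$,

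$$\begin{aligned}\operatorname{tr}T^2&=\sum_{i,j=1}^Q\frac{\{a\min(i,j)-\gamma ij/Q\}^2}{ij}=\frac1{Q^2}\sum_{j=1}^Qj\{1+\gamma(Q-j)\}^2\\ &\le\frac{11}{12}+\frac1{6Q(Q+1)}\le\frac{17}{18}.\end{aligned}$$

Every eigenvalue of $T$ is therefore below $35/36$. It follows that

$$\langle\nu,\nu\rangle\le V_{\rm ETI}\le\langle\nu,\nu\rangle+36\langle\nu,T\nu\rangle.$$

By (6), $\langle\nu,T\nu\rangle\le(2/Q)\sum_j(\nu_1+\dots+\nu_j)^2$.

For the LTE, this last sum and $\langle\nu,\nu\rangle$ both equal $1$. Hence $V_{\rm ETI}=1+O(1/Q)$.

For the TATE, the sum equals $Q^{-2}\sum_{i,j=1}^Q1/\max(i,j)\le2/Q$, and $\langle\nu,\nu\rangle=Q^{-2}\sum_{i=1}^Q1/i$. Hence $V_{\rm ETI}=\{\log Q+O(1)\}/Q^2$.

Multiplying by $1/V_{\rm IT}=Q^2/12+O(Q)$ gives both expansions. ∎

### A.6 Proof of Proposition 1

The sums defining $M$, $\hat\delta$ and $\bar X$ are now weighted by $n_q$. The matrix $M$ remains positive definite, because $X_0\delta=X_q\delta$ forces $\delta=0$ for any $q>0$. Appendix A.1 applies with these weights.

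Put $D(s)=N_{Q-s}$, which is positive and nonincreasing. Let $q$ be random, with probabilities proportional to $n_q$. With $\gamma$ and $C$ as in A.3, we have $(M\delta)_s/D(s)=\delta_s-(T\delta)_s$, where now

$$(T\delta)_s=E\big[(\bar X\delta)_{q+s}\mid q\le Q-s\big]+\gamma\Big(E[C_{Q-q}\mid q\le Q-s]-E[C_{Q-q}]\Big).$$

Suppose $\delta\in\mathcal M$. Then $\bar X\delta$ is nonnegative and nondecreasing. With $N_t=0$ for $t<0$,

$$\Pr(q+s\le j\mid q\le Q-s)=\frac{N_{j-s}}{N_{Q-s}}\qquad(j\le Q).$$

This probability is nonincreasing in $s$, because $N_{t-1}/N_t$ is nondecreasing in $t$. The first term of $T\delta$ is therefore nonnegative and nondecreasing in $s$.

The second term is zero at $s=1$. It is nondecreasing in $s$ because $C_{Q-q}$ is nonincreasing in $q$. Hence $T\delta\in\mathcal M$.

Taking $\delta=\delta^k$ gives (5). Step 5 of A.2 then shows that $f\in\mathcal M_{s^*}$, and the conclusions follow from A.1.

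Finally, if $n_q$ is nonincreasing, then $N_t$ is positive and concave. This implies $N_t^2\ge N_{t-1}N_{t+1}$. ∎

## References

1. Hussey MA, Hughes JP. Design and analysis of stepped wedge cluster randomized trials. *Contemporary Clinical Trials* 2007;28:182–191.
2. Kenny A, Voldal E, Xia F, Heagerty PJ, Hughes JP. Analysis of stepped wedge cluster randomized trials in the presence of a time-varying treatment effect. arXiv:2111.07190, 2021.
3. Hughes JP, Lee WY, Troxel AB, Heagerty PJ. Sample size calculations for stepped wedge designs with treatment effects that may change with the duration of time under intervention. *Prevention Science* 2024.
4. Kenny A, Voldal EC, Xia F, Chan KCG, Heagerty PJ, Hughes JP. Factors affecting power in stepped wedge trials when the treatment effect varies with time. arXiv:2503.11472, 2025.
5. Halkiewicz SMS, Alexeev S. Adequacy radii for stepped-wedge trials with time-varying effects. arXiv:2610.35853, 2026.
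6. Abelson RP, Tukey JW. Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Annals of Mathematical Statistics* 1963;34:1347–1369.
7. Singh SP, Davidov O. On the design of experiments with ordered treatments. *Journal of the Royal Statistical Society, Series B* 2019;81:881–900.
8. Donoho DL. Statistical estimation and optimal recovery. *Annals of Statistics* 1994;22:238–270.
9. Armstrong TB, Kolesár M. Optimal inference in a class of regression models. *Econometrica* 2018;86:655–683.
10. Li F, Hughes JP, Hemming K, Taljaard M, Melnick ER, Heagerty PJ. Mixed-effects models for the design and analysis of stepped wedge cluster randomized trials: an overview. *Statistical Methods in Medical Research* 2021;30:612–639.
11. Lehmann EL, Casella G. *Theory of Point Estimation*. 2nd ed. Springer; 1998.
12. Karlin S. *Total Positivity*, Vol. I. Stanford University Press; 1968.
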